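# Certifying Distributional Fairness on Causal Graphs: A Dichotomy via Recursive Subpopulation Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional fairness certificate bounds a model's loss on every fair distribution near the training distribution. Existing certificates define a fair distribution by one constraint, equal base rates. In this paper, we let an arbitrary causal graph specify fairness, and we determine which graphs admit efficient and nearly tight certificates in Hellinger or total variation distance.

If the graph is Markov equivalent to a transitive one, there is a quasi-polynomial approximation scheme under both sensitive shifting and general shifting. For black-box models under general shifting, it takes linear time at every fixed accuracy. For every other graph, certification is NP-hard at some constant accuracy. The same condition decides whether the total variation distance from a table to a Bayesian network model has an approximation scheme. Under the Exponential Time Hypothesis, the quasi-polynomial bound cannot be made polynomial in general.

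## 1 Introduction

A model trained on biased data may fail when the bias is removed. Kang et al. [13] made this the basis of *certified fairness*: the worst-case loss over all fair distributions within a given distance of the training distribution. They call a distribution fair when the label is independent of the sensitive attribute.

Other fairness requirements have more structure. An outcome may be allowed to depend on a sensitive attribute through a qualification, or parity may be required within each region. Such requirements are commonly written as directed acyclic graphs (DAGs) [17, 19]. Kang et al. suggest that other constraints can be added to their framework. This raises a basic question: *which fairness constraints can be certified both tightly and efficiently?*

We answer this question for every fixed DAG, with the numbers of groups, labels and covariate values as part of the input. The tractable graphs are those that define *lattice conditional independence models*, a class introduced in multivariate statistics [2, 3]. Sparsity does not explain the boundary. The directed path on four nodes is hard, while tractable graphs can have any treewidth.

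Our algorithm decomposes the population recursively. It attaches short labels to subpopulations, then replaces the labels of the finest subpopulations by a rule that reads only labels of coarser ones. Eventually one short label remains, and it can be enumerated.

**Technical Contributions.**

1. We give approximation schemes for all lattice graphs, with no assumption on the training distribution or on the shift within a subpopulation.
2. We prove constant-gap NP-hardness for all other graphs. In Hellinger distance, it is hard even to tell whether a non-vacuous certificate exists.
3. We obtain the same dichotomy for finding the nearest fair distribution in total variation.
4. We show that quasi-polynomial time is necessary for some lattice graph, assuming the Exponential Time Hypothesis (ETH).

**Related Work.** The closest work is [13]. Its general shifting certificate combines a moment bound [20] with a grid that is exponential in the number of groups, and it has no tightness guarantee. Its sensitive shifting program is exact and is stated to be convex. The feasible set is convex, but the objective $\sum_{s,y} k_sr_yE_{s,y}$ is bilinear and need not be concave, so that argument does not give an efficient algorithm.

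Chen et al. [10] bound the change of group fairness under shift. Repairing data to satisfy a conditional independence is studied in [16, 18, 19], and [15] proves a dichotomy for repairs under functional dependencies. Approximation schemes are known for entrywise low-rank approximation [6] and for the closest product state [5, 7]. The rank-one and product cases are analogues of the edgeless graph. We know of no earlier classification over DAGs.

Our algorithm builds on exhaustive sampling [4] and on the elimination of players from free games [1] (see also [8]). Those players receive independent questions, whereas the information available to our nodes overlaps. Karpinski and Markó [14] treat overlapping hypergraph colorings by induction on arity, with tower-type bounds. Lemma 3 uses Blackwell's approachability argument [9]. Lemma 2 is a variant of the characterization in [2], proved here with covered edge reversals [11].

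## 2 Certified Fairness Based on Graph Constrained Distributions

**Notations.** Fix a DAG $G$ on $m$ nodes, which represent the sensitive attributes, the label and any other audited variables. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Each data record lies in a *cell* $x\in\mathcal X=\prod_v\mathcal X_v$ and may have further features. Let $N=|\mathcal X|\ge2$. The model's loss $\ell$ takes values in $[0,1]$, and $P$ is the training distribution.

The distance $\mathrm{dist}$ is the Hellinger distance $H$ or the total variation distance $\mathrm{TV}$. Both $H^2$ and $\mathrm{TV}$ equal $1-\mathrm{ov}(P,Q)$, where
$$\mathrm{ov}(P,Q)=\sum_x\varphi(P(x),Q(x))$$
and $\varphi(p,q)$ is $\sqrt{pq}$ or $\min(p,q)$, respectively. On general record spaces the sum is an integral.

Running times count arithmetic operations, including square roots. Constants and degrees of polynomials may depend on $m$.

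**Definition 1 (Fair Distribution).** A distribution is *fair* if its law on cells factorizes as $Q(x)=\prod_vQ_v(x_v\mid x_{\mathrm{pa}(v)})$. We write $\mathrm{dist}_G(P)$ for the distance from $P$ to the set of fair distributions.

**Definition 2 (Lattice Graph).** A DAG is *transitive* if $a\to b\to c$ implies $a\to c$. Two DAGs are *equivalent* if they have the same fair distributions for all alphabets. A *lattice graph* is a DAG equivalent to a transitive one.

### 2.1 Certified Fairness

For two isolated nodes, the following are the two problems of [13].

**Problem 1 (Sensitive Shifting).** Only the cell probabilities change. Given $P(x)$ and the mean loss $\ell(x)$ of every cell, bound
$$\mathrm{OPT}(\rho)=\sup\{\mathbb E_Q\ell:\ Q\text{ fair},\ \mathrm{dist}(P,Q)\le\rho\}.$$

**Problem 2 (General Shifting).** Bound the same supremum over all distributions $Q$ of records. The input is the joint law of cell and loss under $P$, with the loss rounded to the working accuracy, and the supremum $M_x$ of the loss in each cell. The *black-box* case is $M_x\equiv1$, where no cell is known to be free of maximal-loss records.

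We set $\mathrm{OPT}(\rho)=-\infty$ when no $Q$ is feasible.

**Definition 3 (Tight Certificate).** For $\varepsilon\in(0,1)$, a value $\bar\ell$ is an *$\varepsilon$-tight certificate* if
$$\mathrm{OPT}(\rho)\le\bar\ell\le\mathrm{OPT}(\rho+\varepsilon)+\varepsilon .$$

**Theorem 1 (Dichotomy).** *Fix $G$ and $\mathrm{dist}\in\{H,\mathrm{TV}\}$.*

*(a) If $G$ is a lattice graph, $\varepsilon$-tight certificates for Problems 1 and 2 can be computed in deterministic time $2^{\mathrm{poly}(\log N,1/\varepsilon)}$. For black-box Problem 2, time $N\,2^{\mathrm{poly}(1/\varepsilon)}\log(2/\delta)$ suffices with probability $1-\delta$. The latter bound also suffices to find a fair distribution within distance $\mathrm{dist}_G(P)+\varepsilon$ of $P$.*

*(b) Otherwise there are constants $\rho,\varepsilon>0$ for which computing an $\varepsilon$-tight certificate for either problem is NP-hard. For $\mathrm{TV}$, it is already NP-hard to distinguish $\mathrm{dist}_G(P)\le\rho$ from $\mathrm{dist}_G(P)>\rho+\varepsilon$.*

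Part (a) follows from Theorems 3 and 4, and part (b) from Theorem 5.

**Connections to Other Fairness Constraints.** Base rate parity and conditional parity ($S\leftarrow Z\to Y$) are given by transitive graphs.

For a richer example, take a fully observed version of the standard fairness model [17]. It has a background variable $Z$, a mediator $W$ and a label $Y$, with edges $Z\to W$, $Z\to Y$ and $W\to Y$. An auditor decides which of the edges $Z\to S$, $S\to W$ and $S\to Y$ are permitted. There are eight choices:

- Six give transitive graphs.
- Permitting exactly $Z\to S$ and $S\to W$ gives a graph equivalent to a transitive one, by reversing $S\to W$.
- Permitting only $S\to W$ gives one of the hard graphs of Lemma 2.

Thus exactly one of the eight requirements falls on the hard side.

## 3 Fairness Certification Framework

In this section we replace $G$ by an equivalent transitive graph.

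### 3.1 Core Idea: Recursive Subpopulation Decomposition

A set of nodes is *ancestral* if it contains the parents of all its members. By transitivity, $\mathrm{pa}(v)$ and $\mathrm{fa}(v)$ are ancestral. Let $\pi=\prod_v\pi_v$ be a known distribution that factorizes over $G$ on a finite space $\mathcal Z=\prod_v\mathcal Z_v$.

A *labeling* $\theta$ assigns a $b$-bit string $\theta_I(z_I)$ to every ancestral set $I$ and every subpopulation $z_I$. Given a table $\Phi$ with values in $[0,1]^2$, define
$$\mathrm{val}(\theta)=\mathbb E_{z\sim\pi}\,\Phi\big(z,(\theta_I(z_I))_I\big).$$
We are also given weights $w_v:\{0,1\}^b\to[0,1]$ with $w_v(0)=0$. We say $\theta$ has *budget* $\beta\ge0$ if
$$\sum_{z_v}\pi_v(z_v\mid z_{\mathrm{pa}(v)})\,w_v\big(\theta_{\mathrm{fa}(v)}(z_{\mathrm{fa}(v)})\big)\le\beta\qquad\text{for all }v,\ z_{\mathrm{pa}(v)}.\tag{1}$$

**Theorem 2.** *A randomized algorithm running in time $|\mathcal Z|\,2^{\mathrm{poly}(b/\varepsilon)}$ outputs $2^{\mathrm{poly}(b/\varepsilon)}$ labelings of budget $\beta+\varepsilon$. For each fixed $\theta$ of budget $\beta$, with probability at least $1/2$ some output $\theta'$ satisfies $\|\mathrm{val}(\theta')-\mathrm{val}(\theta)\|_\infty\le\varepsilon$. A deterministic version has running time and list size $(2|\mathcal Z|)^{\mathrm{poly}(b/\varepsilon)}$.*

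*Proof sketch.* To choose the labels of a largest set $I$, we only need the other labels on a few random completions of $z_I$. If all $z_I$ are completed with the same randomness, the label seen on $J$ depends only on $z_{I\cap J}$. It can therefore be stored on the smaller set $I\cap J$. Labels lengthen only polynomially in each round. The full proof is in Appendix B.1.

### 3.2 Certified Fairness with Sensitive Shifting

**Theorem 3.** *For a lattice graph, an $\varepsilon$-tight certificate for Problem 1 can be computed in deterministic time $2^{\mathrm{poly}(\log N,1/\varepsilon)}$.*

*Proof sketch.* We encode each $Q_v$ by its density relative to the corresponding conditional law of $P$. Values of very large density contribute almost nothing to the overlap with $P$, and we replace them by one value per parent configuration. This gives labels of $O(\log(N/\varepsilon))$ bits. The two coordinates of $\Phi$ measure overlap and loss, and (1) enforces normalization. The full proof is in Appendix B.2.

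### 3.3 Certified Fairness with General Shifting

For an integer $T\ge1$, add a node $L=\lceil T\ell\rceil/T$ whose parents are all the other nodes. This preserves transitivity. Let $\mathrm{OPT}^+$ be the value of Problem 1 on the enlarged graph, with the induced table $P^+$ and loss $\ell^+(x,l)=\min(l,M_x)$.

**Lemma 1.** *The value of Problem 2 satisfies $\mathrm{OPT}(\rho)\le\mathrm{OPT}^+(\rho)\le\mathrm{OPT}(\rho)+1/T$.*

**Theorem 4.** *For a lattice graph, the bound of Theorem 3 also holds for Problem 2. In the black-box case, an $\varepsilon$-tight certificate can be computed with probability $1-\delta$ in time $N\,2^{\mathrm{poly}(1/\varepsilon)}\log(2/\delta)$, or deterministically in time $N^{\mathrm{poly}(1/\varepsilon)}$. These last two bounds also hold for finding a fair distribution within $\mathrm{dist}_G(P)+\varepsilon$ of $P$.*

*Proof sketch.* In the black-box case, mass that does not overlap $P$ can be given loss one wherever it lies. Its location need not be recorded, so labels have $O(\log(2/\varepsilon))$ bits. The full proof is in Appendix B.3.

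### 3.4 Accounting for Finite Samples

In Problem 2, let $\hat P^+$ be the empirical table of $n$ independent records. It has $N^+=N(T+1)$ cells. Since $(\sqrt a-\sqrt p)^2\le(a-p)^2/p$, we have $\mathbb E H^2(\hat P^+,P^+)\le N^+/(2n)$.

Take $n\ge N^+/(\delta\varepsilon^2)$. Markov's inequality and $\mathrm{TV}\le\sqrt2H$ give $\mathrm{dist}(\hat P^+,P^+)\le\varepsilon$ with probability $1-\delta$. On this event, the triangle inequality shows that an $\varepsilon$-tight certificate for $\hat P^+$ at radius $\rho+\varepsilon$ is $3\varepsilon$-tight for $P^+$ at radius $\rho$. No lower bound on subpopulation sizes is needed.

## 4 Limits of Fairness Certification

An *obstruction* is a DAG on four nodes $U,R,K,C$ consisting of:

- the chain $R\to K\to C$;
- exactly one of the edges $U\to R$ (type I) and $U\to K$ (type II);
- possibly the edge $U\to C$.

**Lemma 2.** *If $G$ is not a lattice graph, then some DAG equivalent to $G$ has an induced subgraph equivalent to an obstruction.*

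**Theorem 5.** *Let $G$ not be a lattice graph. For each distance there are constants $\rho,\varepsilon>0$ such that the following cases are NP-hard to distinguish.*

- *For $\mathrm{TV}$: $\mathrm{dist}_G(P)\le\rho$, and $\mathrm{dist}_G(P)>\rho+\varepsilon$.*
- *For $H$, in either problem and with a $\{0,1\}$-valued loss: $\mathrm{OPT}(\rho)=1$, and $\mathrm{OPT}(\rho+\varepsilon)<1-\varepsilon$.*

*Proof sketch.* One conditional independence makes certain blocks of the table have rank one. A good rank-one fit to a block-diagonal matrix must select one diagonal piece. A second independence forces these selections to encode a 3-coloring. The full proof is in Appendix B.5.

**Proposition 1.** *Assuming ETH, there are a transitive graph on five nodes and constants $\rho,\varepsilon>0$ for which $\varepsilon$-tight certification for Problem 1 in Hellinger distance needs time $N^{\tilde\Omega(\log N)}$.*

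## 5 Conclusion

Unless NP has quasi-polynomial algorithms, a causal fairness requirement admits arbitrarily tight certificates in quasi-polynomial time exactly when it is a lattice model. In total variation, the same condition separates linear time from NP-hardness for black-box certification and for distance to fairness.

The algorithms establish this boundary, but their dependence on $m$ and $\varepsilon$ is too large for practice. Our Hellinger lower bound for general shifting uses cell-dependent ceilings $M_x$. We do not classify the black-box Hellinger special case on non-lattice graphs.

# Appendices

## A Omitted Background

**Gap coloring [12].** There is a constant $\psi>0$ such that, for 5-regular graphs, it is NP-hard to distinguish those that are 3-colorable from those in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic.

**Free games [1, Corollary 8].** A free game is a table $W(s,t,a,b)\in[0,1]$. Its value is the maximum of $\mathbb E\,W(s,t,a(s),b(t))$ over functions $a(\cdot)$ and $b(\cdot)$, for independent uniform $s,t$. Under ETH, approximating the value of a size-$n$ table within a sufficiently small constant needs time $n^{\tilde\Omega(\log n)}$.

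**Covered edges [11].** An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$. Reversing it gives an equivalent DAG.

## B Proofs of Main Results

### B.1 Proof of Theorem 2

**Lemma 3 (Short Advice).** *Let $1/\eta\ge2$ be an integer, $p$ a distribution on a finite set $\Omega$, and $\Sigma=\{0,1\}^b$. There is a rule $\mathrm{Dec}(u,g,a)\in\Sigma$ that takes a point $u$, a table $g:\Sigma\to[0,1]^3$ and an advice string $a$ of $O(\eta^{-2}(b+\log(1/\eta)))$ bits, with the following property. For all tables $(g_u)_{u\in\Omega}$ and every $c:\Omega\to\Sigma$, some $a$ satisfies*
$$\Big\|\sum_up(u)\big[g_u(c(u))-g_u(\mathrm{Dec}(u,g_u,a))\big]\Big\|_2\le4\eta .$$

*Proof.* At most $\eta^{-2}$ points have mass above $\eta^2$. The advice lists $c(u)$ for these points, and the rule returns the listed value.

Split the other points greedily into at most $\eta^{-2}+1$ batches, of masses $p_i\le2\eta^2$. For batch $i$, the advice holds a vector $\lambda_i\in(\eta^2\mathbb Z\cap[-1,1])^3$. On that batch the rule returns a maximizer of $\langle\lambda_i,g_u(\cdot)\rangle$.

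Let $d_i$ be the contribution of batch $i$ to the displayed sum, and let $e_i=d_1+\dots+d_i\in[-1,1]^3$. Choose $\lambda_i$ successively with $\|\lambda_i-e_{i-1}\|_\infty\le\eta^2$. Then $\langle\lambda_i,d_i\rangle\le0$ and $\|d_i\|_\infty\le p_i$, so
$$\|e_i\|_2^2\le\|e_{i-1}\|_2^2+6\eta^2p_i+3p_i^2\le\|e_{i-1}\|_2^2+12\eta^2p_i .$$
Summing over $i$ bounds the squared norm by $12\eta^2$. ∎

*Proof of Theorem 2.* Put $1/\eta=\lceil6\cdot2^m/\varepsilon\rceil$. Initially all ancestral sets are *live*. We remove the nonempty ones in order of non-increasing size. At each stage, $\Phi$ is a table indexed by $z$ and the live labels. Labels grow by appended fields, while each $w_v$ continues to read only the original bits. Within a stage, $b$ denotes the current label length.

Consider the removal of $I$. Call $I$ *principal* if $I=\mathrm{fa}(v)$ for some $v$. In that case let $B=\mathrm{pa}(v)$ and $p=\pi_v(\cdot\mid z_B)$. Every proper ancestral subset of a principal $I$ omits $v$, and so lies in $B$. If $I$ is not principal, let $B=\emptyset$ and let $p$ be the law of $z_I$ under $\pi$.

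**(1) Shared completions.** Let $\omega=(\omega_u)_u$ be independent uniform variables on $[0,1]$. Extend $z_I$ to a full vector $z^\omega(z_I)$ by generating each missing coordinate $u$, in topological order, as the $\omega_u$-quantile of $\pi_u$ given its parents.

Since $I$ is ancestral, $z^\omega(z_I)$ has law $\pi$ when $z_I$ has its marginal law. By induction along the order, we also have:

$(\star)$ For ancestral $J$, the restriction $z^\omega(z_I)_J$ depends on $z_I$ only through $z_{I\cap J}$.

Draw $t=(b+2)\eta^{-4}$ independent copies $\omega^1,\dots,\omega^t$.

**(2) The new instance.** For each live $J\ne I$, the set $I\cap J$ is ancestral. It is strictly smaller than $I$ because $|J|\le|I|$, so it is live. Append $b$-bit fields $a_{J,1},\dots,a_{J,t}$ to its label. Also append an advice field $a$ to the label of $B$.

Given $z_I$ and values of these fields, define for every candidate label $c$ of $I$
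$$\hat g_{z_I}(c)=\frac1t\sum_{i=1}^t\Phi\big(z^{\omega^i}(z_I),\,c,\,(a_{J,i})_{J\ne I}\big).$$
Extend this table by a third coordinate, equal to $w_v(c)$ if $I$ is principal and to $0$ otherwise. Apply the rule of Lemma 3 for $p$ to the point $z_{I\setminus B}$, this table and the advice $a$. The output is the label of $z_I$.

If $I$ is principal, we add a safeguard. All fields are functions of $z_B$, so they determine the outputs for every $z_v$ at once. If the left side of (1) for these outputs exceeds $\beta+4\eta$, we output the zero string for every $z_v$ instead.

Substituting this rule into $\Phi$ gives an instance in which $I$ is no longer live. Every labeling of the new instance decodes to a labeling of the old one with the same value. If $I=\mathrm{fa}(v)$, the decoded labeling always satisfies (1) at $v$ with budget $\beta+4\eta$.

**(3) Little value is lost.** Fix a labeling $\theta$ of the old instance, independent of the new samples, that satisfies (1) at every $v$ with $\mathrm{fa}(v)$ live. Keep its labels on the sets other than $I$, and fill the new fields by
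$$a_{J,i}(z_{I\cap J})=\theta_J\big(z^{\omega^i}(z_I)_J\big).$$
This is well defined by $(\star)$.

Let $g_{z_I}(c)\in[0,1]^2$ be the expectation of $\hat g_{z_I}(c)$ over the samples. Replacing $\theta_I$ by any function $\theta'_I$ gives a labeling of value $\mathbb E_{z_I}g_{z_I}(\theta'_I(z_I))$. Hoeffding's maximal inequality gives, for every $z_I$,
$$\mathbb E\max_c\|\hat g_{z_I}(c)-g_{z_I}(c)\|_\infty\le\sqrt{\ln(2^{b+2})/(2t)}\le\eta^2 .$$
By Markov's inequality, with probability at least $1-\eta$ the average of this maximum over $z_I$ is at most $\eta$.

For each $z_B$, choose the advice that Lemma 3 provides for the labels $\theta_I(z_B,\cdot)$. The third coordinate shows that the safeguard is not triggered. The first two show that $\mathbb E_{z_I}\hat g_{z_I}$ changes by at most $4\eta$ when the decoded labels replace $\theta_I$. Hence the value changes by at most $6\eta$ in each coordinate. The constraints (1) at the remaining live sets are unaffected.

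**(4) Enumeration.** There are fewer than $2^m$ stages. Each replaces $b$ by $O(tb)=O(b^2\eta^{-4})$, so the final label length is polynomial in the initial $b/\varepsilon$. Only the empty set is then live, and a labeling is a single string. We enumerate all strings and decode them.

The construction never uses $\theta$. Each table has $|\mathcal Z|\,2^{\mathrm{poly}(b/\varepsilon)}$ entries and is computed within a bound of the same form. The total error is at most $6\eta2^m\le\varepsilon$, and the failure probability is at most $\eta2^m\le1/2$.

Finally, each $\omega_u$ matters only through its position among at most $|\mathcal Z|$ breakpoints. Enumerating all positions for all samples gives the deterministic version. ∎

### B.2 Proof of Theorem 3

Let $\kappa=\lceil25m/\varepsilon^4\rceil$ and $\Lambda=\kappa(2\kappa)^m$. Let $P_v$ be the conditional law of $x_v$ given $x_{\mathrm{pa}(v)}$ under $P$, chosen arbitrarily at null parent configurations. We do not assume that $P$ is fair.

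**(1) Encoding.** Put $\mathcal Z_v=\mathcal X_v\cup\{*\}$ and
$$\pi_v(\cdot\mid z_{\mathrm{pa}(v)})=\begin{cases}\tfrac12P_v(\cdot\mid z_{\mathrm{pa}(v)})+\tfrac12\delta_*&\text{if }z_{\mathrm{pa}(v)}\text{ contains no star},\\ \delta_*&\text{otherwise.}\end{cases}$$
The labels store a density $f_v(z_{\mathrm{fa}(v)})\in[0,2\kappa]\cap\kappa^{-1}\mathbb Z$ and a substitute $\sigma_v(z_{\mathrm{pa}(v)})\in\mathcal Z_v$. Every bit string is read as some legal value, and the zero string gives $f_v=0$. This takes $b=O(\log(\kappa N))$ bits. Define $\mu(z)=\pi(z)\prod_vf_v$.

Call $z$ *valid* if $z_v\ne\sigma_v(z_{\mathrm{pa}(v)})$ for all $v$. For valid $z$, obtain $x(z)\in\mathcal X$ by replacing each star with its substitute. This map is a bijection onto $\mathcal X$. Its inverse proceeds in topological order and puts a star wherever $x_v=\sigma_v$. On every ancestral set $I$, the restriction $z_I$ is therefore a function of $x_I$.

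The two payoffs are
$$F_1=\sum_{x\in\mathcal X\text{ valid}}\varphi\big(\min(P(x),\Lambda\pi(x)),\mu(x)\big),\qquad F_2=\sum_{z\text{ valid}}\mu(z)\,\ell(x(z)).$$
By homogeneity of $\varphi$, each is the $\pi$-expectation of a $[0,\Lambda]$-valued function of $z$ and its labels.

Apply Theorem 2 to $(F_1,F_2)/\Lambda$, with $w_v=f_v/(2\kappa)$, budget $1/(2\kappa)$ and accuracy $1/(2\kappa\Lambda)$. The input budget says that all row sums $\sum_{z_v}\pi_vf_v$ are at most $1$. The outputs have row sums at most $1+1/\kappa$, and the payoff error is at most $1/\kappa$.

**(2) From labelings to fair distributions.** Take an output and divide each $f_v$ by $1+1/\kappa$. Each payoff retains at least a fraction $1-m/\kappa$ of its value.

Through the bijection, $\pi_vf_v$ becomes a kernel from $x_{\mathrm{pa}(v)}$ to $x_v$ with row sums at most one. Increase its entries to make it stochastic. The product of these kernels is a fair distribution $Q'$ with $Q'(x(z))\ge\mu(z)$ for all valid $z$. In terms of the payoffs before scaling,
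$$\mathrm{ov}(P,Q')\ge(1-m/\kappa)F_1,\qquad\mathbb E_{Q'}\ell\ge(1-m/\kappa)F_2.\tag{2}$$

**(3) From fair distributions to labelings.** Let $Q$ be fair. Call $x_v$ *exceptional* at $x_{\mathrm{pa}(v)}$ if $Q_v(x_v\mid x_{\mathrm{pa}(v)})>\kappa P_v(x_v\mid x_{\mathrm{pa}(v)})$. Ignoring the grid for now, choose $f_v$ so that the kernel $\pi_vf_v$ acts as follows.

- If no parent is a star, it draws from $Q_v$ and replaces an exceptional value by a star.
- If some parent is a star, it returns a star.

Then $f_v\le2\kappa$ and all row sums equal one.

We choose the substitutes in topological order, using independent uniform variables $\xi_v$.

- If no parent is a star, $\sigma_v$ is the $\xi_v$-quantile of $Q_v$ conditioned on being exceptional. If there are no exceptional values, $\sigma_v=*$.
- Otherwise, replace the parents' stars by their substitutes, and let $\sigma_v$ be the $\xi_v$-quantile of $Q_v$ at the resulting configuration. If a star remains, choose $\sigma_v$ arbitrarily.

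Every $z$ with $\mu(z)>0$ is valid. Draw $z\sim\mu$ independently of $\xi$. Given the earlier coordinates of $z$ and $\xi$, the value $x(z)_v$ has law $Q_v(\cdot\mid x(z)_{\mathrm{pa}(v)})$. Thus $x(z)\sim Q$, and we can fix $\xi$ with $F_2\ge\mathbb E_Q\ell$.

For $x\in\mathcal X$ with no exceptional coordinate, $\mu(x)=Q(x)$. We bound three remaining losses, using $\varphi(p,q)\le\sqrt{pq}$ and Cauchy–Schwarz.

- *Exceptional cells.* Under $P$, each coordinate is exceptional with probability at most $1/\kappa$. These cells contribute at most $\sqrt{m/\kappa}$ to $\mathrm{ov}(P,Q)$.
- *Truncation.* Where $P>\Lambda\pi$, we have $\mu\le(2\kappa)^m\pi<P/\kappa$. Truncating $P$ therefore loses at most $1/\sqrt\kappa$.
- *Rounding.* Rounding each $f_v$ down to the grid leaves row sums at least $1-1/\kappa$, so it removes mass at most $m/\kappa$ from $\mu$. This lowers $F_2$ by at most $m/\kappa$. Since $\varphi(p,q+q')\le\varphi(p,q)+\sqrt{pq'}$, it lowers $F_1$ by at most $\sqrt{m/\kappa}$.

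We obtain a labeling within budget that satisfies, in each coordinate,
$$(F_1,F_2)\ge\big(\mathrm{ov}(P,Q),\mathbb E_Q\ell\big)-3\sqrt{m/\kappa}.\tag{3}$$

**(4) The certificate.** By (2), (3) and Theorem 2, the list of decoded distributions contains a $Q'$ whose overlap and loss fall short of those of $Q$ by at most $5\sqrt{m/\kappa}\le\varepsilon^2$. For either distance, this implies $\mathrm{dist}(P,Q')\le\mathrm{dist}(P,Q)+\varepsilon$. Output
$$\bar\ell=\varepsilon+\max\{\mathbb E_{Q'}\ell:\ Q'\text{ in the list},\ \mathrm{dist}(P,Q')\le\rho+\varepsilon\},$$
with $\max\emptyset=-\infty$.

Every listed distribution is fair, so $\bar\ell\le\mathrm{OPT}(\rho+\varepsilon)+\varepsilon$. If radius $\rho$ is feasible, compactness gives an optimal $Q$, and applying the above to it shows $\bar\ell\ge\mathrm{OPT}(\rho)$. The deterministic version of Theorem 2 gives the stated time. ∎

### B.3 Proofs of Lemma 1 and Theorem 4

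*Proof of Lemma 1.* Mapping a record to $(x,L)$ preserves fairness and does not increase the distance. The loss of the record is at most $\ell^+(x,L)$. This proves the first inequality.

Conversely, let $Q^+$ be a feasible table. If $P^+(x,l)>0$, distribute the mass $Q^+(x,l)$ according to $P(\cdot\mid x,l)$. Otherwise put it on a record in cell $x$ with loss at least $M_x-1/T$. The law on $\mathcal X$ is unchanged. The mass of the first kind alone has overlap $\mathrm{ov}(P^+,Q^+)$ with $P$. The expected loss is at least $\mathbb E_{Q^+}\ell^+-1/T$. ∎

*Proof of Theorem 4.* By Lemma 1, it suffices to take $T=\lceil2/\varepsilon\rceil$ and solve the enlarged instance with accuracy $\varepsilon/2$. Theorem 3 then gives the first claim.

In the black-box case, $\ell^+=1$ whenever $L=1$. We apply Appendix B.2 to the enlarged instance with three changes: drop the substitutes, declare every $z$ valid, and give loss one to every $z$ that contains a star. Now $b=O(\log\kappa)$. It remains to check (2) and (3). Let $\mu^\circ$ be the restriction of $\mu$ to vectors with no star, and let $|\mu^\circ|$ be its mass.

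For (3), before rounding we have $\mu^\circ\le Q$ and $|\mu|=1$. Hence
$$F_2=\sum\mu^\circ\ell^++1-|\mu^\circ|\ge\mathbb E_Q\ell^+.$$
The other estimates are unchanged.

For (2), scale the densities as before, so that $|\mu|\le1$. Complete the star-free kernels to obtain a fair $Q'\ge\mu^\circ$. Within each original cell, move the surplus $Q'-\mu^\circ$ to $L=1$. This changes only the kernel of $L$, whose parents are all the other nodes, so fairness is preserved. The result still dominates $\mu^\circ$. Its loss is $\sum\mu^\circ\ell^++1-|\mu^\circ|$, which is at least the scaled $F_2$.

Theorem 2 now gives both time bounds, after repeating its randomized version $O(\log(2/\delta))$ times. To find a nearest fair distribution, take $\ell\equiv1$ and return the listed distribution closest to $P$. ∎

### B.4 Proof of Lemma 2

Call $r\to k\to c$ an *open chain* if $r$ and $c$ are nonadjacent. A DAG is transitive exactly when it has none. Choose a DAG equivalent to $G$ with the fewest open chains, and fix a topological order. Choose an open chain $r\to k\to c$ with $r$ and $k$ as close as possible in this order.

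**Case 1: some parent $u$ of $r$ is not a parent of $k$.** By acyclicity, $u$ and $k$ are nonadjacent, and any edge between $u$ and $c$ points to $c$. This is a type I obstruction.

**Case 2: some parent $u\ne r$ of $k$ is not a parent of $r$.** Suppose $r\to u$. If $u$ and $c$ are nonadjacent, then $u\to k\to c$ is open. Otherwise $r\to u\to c$ is open. Both contradict the choice of chain. So $u$ and $r$ are nonadjacent, and we have a type II obstruction.

**Case 3: the edge $r\to k$ is covered.** Reversing it destroys an open chain, so by minimality it must create one. The new chain cannot be $u\to k\to r$, because every other parent of $k$ is a parent of $r$. It is therefore $k\to r\to u$, for a child $u$ of $r$ nonadjacent to $k$.

Return to the graph before the reversal. If $c\to u$, then $r\to k\to c\to u$ together with $r\to u$ is a type I obstruction. Otherwise $r\to u$ is covered in the subgraph induced on $\{u,r,k,c\}$, and reversing it there gives a type I obstruction. ∎

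### B.5 Proof of Theorem 5

Giving a node a one-letter alphabet has the effect of deleting it. By Lemma 2, we may therefore assume that $G$ is an obstruction. Every fair distribution then satisfies $R\perp C\mid(U,K)$. It also satisfies $U\perp K\mid R$ in type I, and $U\perp R$ in type II.

We reduce from gap coloring on a 5-regular graph with $n$ vertices. Note that $n$ is even. The distribution $P$ will be uniform on a set $D$ of cells, with $U\in\{0,1\}$ and $C\in\{1,2,3\}$.

**(1) Blocks.** A *block* is the set of cells with given values of $U$ and $K$. We view it as a matrix with rows indexed by $R$ and columns by $C$. A *fair measure*, meaning a nonnegative multiple of a fair distribution, has rank at most one on each block. We use three kinds of blocks.

- An *empty block* does not meet $D$.
- A *choice block* meets $D$ in $q\le3$ *options*. Each option consists of $d\le5$ cells in one column. Different options use different columns and disjoint rows.
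- A *padding block* meets $D$ in three cells of a $2\times2$ square.

A *selection* picks one option in every choice block. Let $\Delta=\sum(q-1)d$, summed over choice blocks. This is the number of their cells in $D$ that a selection leaves out.

*Type I.* The rows are Boolean variables $y_{i,a}$, for vertices $i$ and colors $a$. The values of $K$ are the following clauses:

- a positive clause $y_{i,1}\vee y_{i,2}\vee y_{i,3}$ for each vertex $i$;
- a negative clause $\neg y_{i,a}\vee\neg y_{j,a}$ for each edge $ij$ and color $a$.

Each clause has one choice block, with $U=1$ if it is positive and $U=0$ if it is negative. Option $c$ is the cell in column $c$ and in the row of the clause's $c$-th variable. Here $\Delta=19n/2$.

*Type II.* The rows are pairs $(e,a)$ of an edge and a color. Each of the following choice blocks has its own value of $K$.

- Each vertex $i$ has a block with $U=1$. Its option $a$ consists of the rows $(e,a)$ with $e\ni i$, in column $a$.
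- Each edge $e$ has a block with $U=1$. Its option $a$ is the row $(e,a)$, in column $a$.
- Each row has a block with $U=0$. Its only option is that row, in column $1$.

Here $\Delta=15n$, which is even.

For $\mathrm{TV}$ only, we add $\Delta$ padding blocks, each with a new value of $K$. In type I, each has $U=0$ and two new rows. In type II they come in pairs sharing two new rows, one block with $U=0$ and one with $U=1$.

All other blocks are empty. There are $O(n)$ blocks, and $|D|/n$ is a constant in each construction.

**(2) Costs and rigidity.** For a fair measure $\mu$, define
$$\mathrm{cost}_{\mathrm{TV}}(\mu)=\sum_{D}|1-\mu|+\sum_{D^c}\mu,\qquad\mathrm{cost}_H(\mu)=\sum_D(1-\sqrt\mu)^2+2\sum_{D^c}\mu .$$
Let $c_0=2\Delta$ for $\mathrm{TV}$, and $c_0=\Delta$ for $H$.

*Claim. For every $\tau>0$ there is $\gamma>0$, independent of the input graph, with the following property. If $\mathrm{cost}(\mu)\le c_0+\gamma n$, then outside the padding squares $\mu$ is within $\ell_1$ distance $\tau n$ of the indicator of a selection.*

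First consider a choice block, and let $A$ be the indicator matrix of $D$ in it. Both costs are at least $\|A-\sqrt\mu\|_F^2$, and the entrywise root $\sqrt\mu$ has rank at most one. The matrix $A$ has $q$ nonzero singular values, all equal to $\sqrt d$. By the Eckart–Young theorem, the block costs at least $(q-1)d$.

Equality requires $\sqrt\mu=Ayy^\top$ for a unit vector $y$ supported on the option columns. For $\mathrm{cost}_{\mathrm{TV}}$ it also requires $1-y_c^4=(1-y_c^2)^2$ for each $c$. For $\mathrm{cost}_H$ it also requires no mass off $D$, so $y_cy_{c'}=0$ for $c\ne c'$. In both cases the minimizers are exactly the indicators of the options.

Call the cost above this minimum the *excess*. Merging all rows that miss $D$ into one preserves the rank bound, the cost and the distance to each option. This leaves finitely many matrix shapes. On each, the cost is continuous and the total mass is $O(1+\text{excess})$. By compactness, for every $\tau'>0$ there is a constant $c(\tau')$ such that the distance to the nearest option is at most $\tau'+c(\tau')\cdot\text{excess}$.

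Next consider a padding square, and take
$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}0&1\\1&-1\end{pmatrix}.$$
The restriction of $\mu$ is singular, so it annihilates some $y\ne0$. Then $y=A^{-1}(A-\mu)y$, which gives $\|y\|_\infty\le\|y\|_\infty\sum|A-\mu|$. So the square costs at least one. The excess of a padding block over one is thus at least its mass outside the square.

Finally, an empty block costs at least its mass. All excesses are therefore nonnegative, and they sum to at most $\gamma n$. Summing over the $O(n)$ blocks, and choosing first $\tau'$ and then $\gamma$ small enough, proves the claim.

**(3) Low cost gives a good coloring.** Take the selection provided by the claim. Color each vertex by the option selected in its positive clause (type I) or in its own block (type II).

*Type I.* Call a clause $k$ *good* if the $\ell_1$ error on the cells with $K=k$ is at most $0.1$. At most $10\tau n$ clauses are not good.

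Suppose a good positive clause and a good negative clause select the same variable $r$. The $2\times2$ matrix $\mu(U=u,R=r,K=k)$ over these two clauses then has diagonal entries at least $0.9$ and off-diagonal entries at most $0.1$. This contradicts $U\perp K\mid R$.

Hence an edge is properly colored whenever its three clauses and those of its endpoints are good. At most $50\tau n$ edges are monochromatic.

*Type II.* Call an edge *good* if the $\ell_1$ error on its three rows, over all blocks, is at most $0.1$. These rows contain three selected cells with $U=1$ in total. Each contains exactly one selected cell with $U=0$.

If a good edge is monochromatic, one of its rows has $U=1$ mass at least $1.9$, and another has $U=1$ mass at most $0.1$. Both have $U=0$ mass in $[0.9,1.1]$. This contradicts $U\perp R$. So at most $10\tau n$ edges are monochromatic.

Fix $\tau<\psi/20$. On negative instances of gap coloring, every fair measure then satisfies
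$$\mathrm{cost}(\mu)>c_0+\gamma n.\tag{4}$$

**(4) A coloring gives a fair measure.** Suppose the graph has a proper 3-coloring. In type I, set $y_{i,a}$ true exactly when $i$ has color $a$, and select a true literal in each clause. In type II, select each vertex's color, and for each edge select the color missing from its endpoints. Let $\mu^*$ be the indicator of the selection together with all four cells of each padding square.

Under $\mu^*$, the variable $C$ is independent of $(U,R)$ given $K$. In type I, $U$ is a function of $R$ on the support. In type II, every row has equal mass at $U=0$ and $U=1$. Thus $\mu^*$ is fair even without the edge $U\to C$.

**(5) Total variation.** The padding adds $\Delta$ cells outside $D$, so $\mu^*$ has mass $|D|$ and cost $2\Delta$. Every fair distribution $Q$ satisfies
$$\mathrm{TV}(P,Q)=\mathrm{cost}_{\mathrm{TV}}(|D|Q)/(2|D|).$$
Set $\rho=\Delta/|D|$, which is a constant. Positive instances have $\mathrm{dist}_G(P)\le\rho$. By (4), negative instances have $\mathrm{dist}_G(P)\ge\rho+\gamma n/(2|D|)$.

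**(6) Hellinger distance.** Let $\ell$ be the indicator of $D$. Put $s=|D|-\Delta$ and $\rho^2=1-\sqrt{s/|D|}$, which is again a constant. On positive instances, $\mu^*/s$ is at distance $\rho$ from $P$ and has loss one.

For any fair $Q$, expanding the square gives
$$\mathrm{cost}_H(sQ)=|D|+s-2\sqrt{s|D|}\,\mathrm{ov}(P,Q)+s\,Q(D^c).$$
Suppose $H(P,Q)\le\rho+\varepsilon$ and $\mathbb E_Q\ell\ge1-\varepsilon$. Then $\mathrm{ov}(P,Q)\ge\sqrt{s/|D|}-3\varepsilon$, so the cost is at most $\Delta+7\varepsilon|D|$. For $\varepsilon\le\gamma n/(7|D|)$, this contradicts (4). Negative instances therefore have $\mathrm{OPT}(\rho+\varepsilon)<1-\varepsilon$.

Taking records to be cells makes Problems 1 and 2 coincide on these instances. ∎

### B.6 Proof of Proposition 1

Take roots $S,T,U$, a node $A$ with parents $S,U$, and a node $B$ with parents $T,U$. This graph is transitive.

Given a free game $W$ of value $\omega$, let $P$ make $(S,T)$ uniform, set $U=0$, and set $(A,B)$ to a fixed pair. For a constant $\gamma\in(0,1/4]$, define
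$$\ell=\mathbb 1[U=1]\,(1-\gamma+\gamma W),\qquad\rho^2=1-1/\sqrt2,\qquad\varepsilon=\gamma^2,\qquad v=(1-\gamma+\gamma\omega)/2 .$$
Keep $(S,T)$ uniform and make $U$ a fair coin. Use the fixed pair when $U=0$, and optimal strategies when $U=1$. This shows $\mathrm{OPT}(\rho)\ge v$.

Conversely, let $Q$ be fair with $H(P,Q)\le\rho+\varepsilon$. Put $p=Q(U=1)$, and let $h$ be the Hellinger distance of its $(S,T)$ marginal from uniform. Data processing gives
$$\sqrt{1-p}\,(1-h^2)\ge1/\sqrt2-3\varepsilon.$$
Hence $1-p\ge(1/2-5\varepsilon)(1+2h^2)$, and so $p\le1/2-h^2+15\varepsilon$.

Given $U=1$, the kernels of $A$ and $B$ are randomized strategies for the game. Their expected payoff under $Q$ is at most $\omega+\sqrt2h$. Since $2v\ge1/2$,
$$\mathbb E_Q\ell\le p\,(2v+\sqrt2\gamma h)\le v+\frac{\gamma h}{\sqrt2}-\frac{h^2}2+30\varepsilon\le v+\frac{\gamma^2}4+30\varepsilon .$$
An $\varepsilon$-tight certificate therefore lies in $[v,v+32\gamma^2]$ and determines $\omega$ within $64\gamma$. The table is twice the size of the game. Taking $\gamma$ small enough and applying the free game lower bound of Appendix A completes the proof. ∎
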